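# Instance Query Rewritability with Transitive Roles, Regular Role Chains, and Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feier, Lutz and Wolter studied when an ontology-mediated query (OMQ) based on $\mathcal{ALCHI}$ and a union of conjunctive queries (UCQ) can be rewritten into one based on an instance query (IQ). They left open the cases of transitive roles and of functional roles with non-empty TBoxes. We characterize IQ-rewritability for $\mathcal{SHI}$, with transitive roles admitted in queries, and more generally for $\mathcal{ALCI}$ with regular role inclusions and unions of conjunctive two-way regular path queries. The problem is 2NExpTime-complete, where in the general case automata for the role inclusions are part of the input. For $\mathcal{ALCF}$ and $\mathcal{ALCIF}$ with UCQs it is $\Sigma^0_2$-complete, which rules out a characterization by equivalence to a computable approximation.

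## 1 Introduction

An ontology-mediated query (OMQ) consists of a description logic TBox, a signature for the data, and an actual query. With expressive TBoxes, the choice of the actual query matters. Instance queries (IQs) are supported by standard reasoners, and the resulting OMQs correspond to complements of constraint satisfaction problems (CSPs) with finite templates [Bienvenu et al., 2014]. Unions of conjunctive queries (UCQs) are more expressive and much less well supported. One would therefore like to know when they can be replaced with IQs.

Kikot and Zolin [2013] showed that fresh concept names allow an IQ to express cycles through the answer variable. The main theorem of Feier, Lutz and Wolter [2018] provides a converse in the presence of TBoxes. An OMQ based on $\mathcal{ALCHI}$ and a connected UCQ is IQ-rewritable iff it is equivalent to its approximation by queries that have no other cycles. They also determined the complexity of this problem. They asked for characterizations in the presence of transitive roles, and of functional roles with non-empty TBoxes.

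Their proof passes to data of high girth, using the sparse incomparability lemma of Feder and Vardi [1998]. This method does not handle transitive roles, since the atom $t(y,y)$ with $t$ transitive detects directed cycles of every length.

We extend the theorem to $\mathcal{SHI}$, without restricting the use of transitive roles in queries. We then go on to regular role inclusions, as used in OWL 2 [Horrocks et al., 2006], and to unions of conjunctive two-way regular path queries (UC2RPQs). Here acyclicity is no longer the right criterion, since non-bipartiteness becomes expressible. We obtain the right criterion by letting each element of a model order the states of the query automata. This yields the greatest approximation from below by an IQ-based OMQ with the universal role. It also shows that IQ-rewritability remains 2NExpTime-complete when automata for the role inclusions are given.

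For functional roles, we show that IQ-rewritability is $\Sigma^0_2$-complete, so no characterization of the same effective form exists. We also correct the statement of the original theorem for disconnected UCQs.

The closest work on the CSP side concerns logics without path atoms. Madelaine and Stewart [2007] decide whether an MMSNP sentence defines a CSP, and Guzmán-Pro [2024] obtains best finite approximations of CSPs in guarded monotone SNP. Regular families of forests [Erdős et al., 2017] and single Boolean path atoms [Bodirsky et al., 2023] are known to have finite duals.

Our main tool is a sparse incomparability lemma for path queries. Its proof uses the iterated partite construction of Hubička and Nešetřil [2019], applied to structures whose points represent strongly connected sets of automaton configurations. The appendix contains all proofs.

## 2 Preliminaries

We follow the notation of [Feier et al., 2018]. A *role* is a role name or its inverse, and a superscript $u$ indicates that the universal role may be used in concepts. ABoxes are finite, and individual names denote themselves. We write $(\mathcal A,a)\to(\mathcal B,b)$ if some homomorphism from $\mathcal A$ to $\mathcal B$ maps $a$ to $b$.

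A *role inclusion* has the form $r_1\circ\dots\circ r_k\sqsubseteq r$ with $k\ge1$. It gives rise to the productions $r\to r_1\cdots r_k$ and $r^-\to r_k^-\cdots r_1^-$. Let $L_r$ be the set of words derivable from $r$, including $r$ itself. An *$\mathcal{RI}$-TBox* consists of $\mathcal{ALCI}$ concept inclusions and role inclusions such that all $L_r$ are regular. It comes with NFAs for these languages, which count towards its size. The closure $\mathcal I^+$ of an interpretation $\mathcal I$ under the role inclusions interprets $r$ by the pairs joined by a path with label in $L_r$.

In an *$\mathcal{SHI}$-TBox*, all role inclusions have the form $r\sqsubseteq s$ or $t\circ t\sqsubseteq t$. Then $L_r$ consists of the subroles of $r$ and, for each transitive subrole $t$ of $r$, the non-empty words over the subroles of $t$. It has an NFA of polynomial size whose only cycles are self-loops, and we always use this NFA.

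A *UC2RPQ* $q(x)$ comes with a finite non-empty set $S$ of *states* and with *transitions* $p\xrightarrow{r}p'$ labeled by roles. It is a disjunction of existentially quantified conjunctions of atoms $A(z)$ and $[p,p'](z,z')$. A role atom is a path atom with a single transition, so UCQs are a special case. Atoms given by arbitrary NFAs are brought into this form by distributing over initial and final states. This may give exponentially many disjuncts, but it enlarges neither $S$ nor any disjunct and affects none of our bounds.

We evaluate queries in *structures*, which are sets of elements with facts $A(d)$, $r(d,e)$ and $[p,p'](d,e)$. We identify $r(d,e)$ with $r^-(e,d)$. Interpretations, ABoxes and conjunctions of atoms are all viewed as structures. A *configuration* is a pair $(d,p)$ of an element and a state. There is a *step* from $(d,p)$ to $(e,p')$ if $[p,p'](d,e)$ is a fact, or if $r(d,e)$ is a fact and $p\xrightarrow{r}p'$. The atom $[p,p'](d,e)$ is true if $(e,p')$ is reachable from $(d,p)$ in zero or more steps.

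A structure is *$x$-acyclic* if every undirected cycle of role facts passes through $x$. Loops and pairs of parallel facts count as cycles.

For an OMQ $Q=(\mathcal T,\Sigma,q(x))$ and a $\Sigma$-ABox $\mathcal A$, we write $\mathcal A\models Q(a)$ if $q(a)$ holds in all models of $\mathcal T$ and $\mathcal A$. Containment $\subseteq$ and equivalence $\equiv$ refer to all $\Sigma$-ABoxes. Let $q^\circ$ be the result of replacing each transition $p\xrightarrow{r}p'$ of $q$ with a fresh NFA for $L_r$ that leads from $p$ to $p'$. Thus $\mathcal I\models q^\circ(a)$ iff $\mathcal I^+\models q(a)$. From now on, $S$ is the state set of $q^\circ$.

**Definition 1.** An OMQ $Q=(\mathcal T,\Sigma,q(x))$ is *rewritable into* $Q'$ if the two have the same answers on all $\Sigma$-ABoxes consistent with $\mathcal T$. An OMQ from $(\mathcal L,\mathcal Q)$ is *IQ-rewritable* if it is rewritable into an OMQ from $(\mathcal L,\mathrm{IQ})$.

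We call $Q$ *union-closed* if $\mathcal A\not\models Q(a)$ and $\mathcal B\not\models Q(b)$ imply $\mathcal A\uplus\mathcal B\not\models Q(a)$.

**Example 2.** (1) Let $q(x)=\exists y\,(s(x,y)\wedge t(y,y))$ and $\Sigma=\{s,t\}$. If $\mathcal T$ says that $t$ is transitive and symmetric, then $\exists s.\exists t.\top$ gives a rewriting. Yet the only $x$-acyclic contraction of $q$ is $s(x,x)\wedge t(x,x)$. So contractions, on which the criterion of Feier et al. is based, no longer suffice.

(2) Let $\mathcal T=\{\top\sqsubseteq X\sqcup Y,\ X\sqsubseteq\forall r.X\}$, $\Sigma=\{r,B\}$, and
$$q(x)=Y(x)\vee\exists y\,(X(x)\wedge X(y)\wedge B(y)).$$
The answers are the individuals from which an $r$-path leads to $B$. Hence $(\{B\sqsubseteq Z,\exists r.Z\sqsubseteq Z\},\Sigma,Z(x))$ is a rewriting. However, the part of $q$ connected to $x$ is true in all models of $\mathcal T$.

Nor is there a rewriting $(\mathcal T,\Sigma,C(x))$ with $C$ in $\mathcal{ALCI}$. Take an $r$-path longer than the depth of $C$ and a forest model in which $C$ fails at its start. Adding $B$ at the end of the path affects neither $\mathcal T$ nor $C$ at the start. Thus Theorem 3 of [Feier et al., 2018], in its version without the universal role, does not hold for all disconnected UCQs.

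## 3 Characterizations

We first state the result for transitive roles and then the general result from which it is derived.

### 3.1 The Case of Transitive Roles

Let $q_{\mathsf{acyc}}(x)$ be the possibly infinite union of all $x$-acyclic CQs that imply $q(x)$ under the role inclusions of $\mathcal T$.

**Theorem 3.** *Let $Q=(\mathcal T,\Sigma,q(x))$ be from $(\mathcal{SHI},\mathrm{UCQ})$. If $q$ is connected, the following are equivalent:*

1. *$Q$ is IQ-rewritable;*
2. *$Q$ is rewritable into an OMQ $(\mathcal T,\Sigma,C(x))$ from $(\mathcal{SHI},\mathrm{IQ})$;*
3. *$Q\equiv(\mathcal T,\Sigma,q_{\mathsf{acyc}}(x))$.*

*For arbitrary $q$, Point 1 holds iff Point 3 holds and $Q$ is union-closed. With $\mathcal{SHI}^u$ in place of $\mathcal{SHI}$, the three points are equivalent for arbitrary $q$.*

For instance, the OMQ of Example 2(1) is not IQ-rewritable if $t$ is only transitive. The ABox $\{s(a,b),t(b,b)\}$ is then a model of $\mathcal T$ that satisfies $q(a)$ but not $q_{\mathsf{acyc}}(a)$.

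### 3.2 The Case of Role Chains and Path Queries

Theorem 3 fails for $\mathcal{RI}$.

**Example 4.** Let $\mathcal T$ consist of
$$r\sqsubseteq r^-,\qquad r\circ r\sqsubseteq\mathit{even},\qquad \mathit{even}\circ\mathit{even}\sqsubseteq\mathit{even},\qquad \mathit{even}\circ r\sqsubseteq\mathit{odd}.$$
Let $\Sigma=\{r,s\}$ and $q(x)=\exists y\,(s(x,y)\wedge\mathit{odd}(y,y))$. This OMQ asks for an $s$-successor whose $r$-component is not bipartite. It is rewritable into the IQ $\exists s.\neg(X\sqcup Y)$, with a TBox that makes $X$ and $Y$ disjoint and alternating along $r$ and $r^-$. But $q_{\mathsf{acyc}}(a)$ fails in the closure of $\{s(a,b),r(b,b)\}$, since a closed walk in a forest uses every edge an even number of times.

Consider an automaton whose two states are swapped by $r$ and $r^-$. A 2-coloring can be read as a choice, at every element, of which state comes first. The next definition generalizes this observation. A map $\alpha:S\to\mathbb Q$ *induces* the total preorder given by $\alpha(p)\le\alpha(p')$. We write $\approx$ for the equivalence relation of a preorder $\preceq$.

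**Definition 5.** A pair of total preorders on $S$ is *$r$-compatible* if they are induced by maps $\alpha$ and $\beta$, respectively, such that

- $\alpha(p)\le\beta(p')$ whenever $p\xrightarrow{r}p'$, and
- $\beta(p)\le\alpha(p')$ whenever $p\xrightarrow{r^-}p'$.

An *ordering* of $\mathcal I$ assigns a total preorder $\preceq_d$ to each element $d$ such that $(\preceq_d,\preceq_e)$ is $r$-compatible whenever $(d,e)\in r^{\mathcal I}$. The structure $\mathcal I^\preceq$ extends $\mathcal I$ with the *jumps* $[p,p'](d,d)$ for $p\approx_d p'$.

An *acyclic match at $a$* in $\mathcal I^\preceq$ is a homomorphism $h:F\to\mathcal I^\preceq$ with $h(x)=a$. Here $F$ is a finite $x$-acyclic structure such that $F\models q^\circ(x)$ and all path facts of $F$ have the form $[p,p'](d,d)$. Define the query $Q_{\mathsf{ord}}$ as follows: $\mathcal A\models Q_{\mathsf{ord}}(a)$ if, for every model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ and every ordering $\preceq$ of $\mathcal I$, there is an acyclic match at $a$ in $\mathcal I^\preceq$.

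**Theorem 6.** *Let $Q=(\mathcal T,\Sigma,q(x))$ be from $(\mathcal{RI}^u,\mathrm{UC2RPQ})$.*

1. *One can compute in exponential time an $\mathcal{ALCI}^u$-concept $C_q$ with $(\mathcal T,\Sigma,C_q(x))\equiv Q_{\mathsf{ord}}\subseteq Q$.*
2. *Every $Q'\subseteq Q$ from $(\mathcal{RI}^u,\mathrm{IQ})$ satisfies $Q'\subseteq Q_{\mathsf{ord}}$.*

In particular, $Q_{\mathsf{ord}}$ does not depend on the choice of automata.

**Theorem 7.** *For $Q$ as in Theorem 6, the following are equivalent:*

1. *$Q$ is rewritable into an OMQ from $(\mathcal{RI}^u,\mathrm{IQ})$;*
2. *$Q$ is rewritable into $(\mathcal T,\Sigma,C_q(x))$;*
3. *$Q\equiv Q_{\mathsf{ord}}$.*

*If $\mathcal T$ does not use the universal role, the following are equivalent:*

4. *$Q$ is rewritable into an OMQ from $(\mathcal{RI},\mathrm{IQ})$;*
5. *$Q$ is rewritable into an OMQ from $(\mathcal{ALCI},\mathrm{IQ})$;*
6. *$Q\equiv Q_{\mathsf{ord}}$ and $Q$ is union-closed.*

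Both theorems rest on two lemmas. The first provides $C_q$, which uses fresh concept names to mark the answer, to guess an ordering, and to assemble acyclic matches.

**Lemma 8.** *One can compute in exponential time an $\mathcal{ALCI}^u$-concept $C_q$ such that for all $\mathcal I$ and $a$:*

1. *if $\mathcal I\not\models q^\circ(a)$, the fresh concept names of $C_q$ can be interpreted so that $a\notin C_q^{\mathcal I}$;*
2. *if $a\notin C_q^{\mathcal I}$, then $\mathcal I$ has an ordering without an acyclic match at $a$.*

The second replaces the passage to high girth.

**Lemma 9.** *Let $\mathcal A\not\models Q_{\mathsf{ord}}(a)$ and $c\ge1$. There is a $\Sigma$-ABox $\mathcal A'$ containing $a$ such that*

1. *$\mathcal A'\not\models Q(a)$, and*
2. *$(\mathcal A',a)\to(\mathcal B,b)$ implies $(\mathcal A,a)\to(\mathcal B,b)$ whenever $\mathcal B$ has at most $c$ individuals.*

The idea is to give the configurations of $\mathcal A'$ heights in $\{1,\dots,N\}$ that do not decrease along steps away from $a$. A path then consists of a bounded number of climbs, separated by arbitrarily long stretches of constant height. We represent each stretch by a single point, so that a match becomes an object of bounded size. We then make all objects of that size tree-like. It is essential that this last step does not increase $N$.

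## 4 Complexity

The extensions do not make the problem harder than it is for $\mathcal{ALCI}$.

**Theorem 10.** *Let $\mathcal L\in\{\mathcal{SHI},\mathcal{SHI}^u,\mathcal{RI},\mathcal{RI}^u\}$ and $\mathcal Q\in\{\mathrm{UCQ},\mathrm{UC2RPQ}\}$. IQ-rewritability in $(\mathcal L,\mathcal Q)$ is 2NExpTime-complete, where for $\mathcal{RI}$ and $\mathcal{RI}^u$ the NFAs are part of the input.*

The upper bound needs no general containment test. By Theorem 6, $Q_{\mathsf{ord}}$ has CSP templates of doubly exponential size, and it suffices to evaluate $Q$ on these. The lower bound is a variation of the reduction of Feier et al. that also covers the universal role.

## 5 Functional Roles

Feier et al. proved that IQ-rewritability is undecidable for $\mathcal{ALCF}$. This leaves room for a characterization like Theorem 3, because equivalence is undecidable as well. The next result excludes one.

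**Theorem 11.** *IQ-rewritability is $\Sigma^0_2$-complete in $(\mathcal{ALCF},\mathrm{UCQ})$ and in $(\mathcal{ALCIF},\mathrm{UCQ})$.*

Suppose that from $Q$ one could compute a query $Q^*$, in any language with decidable evaluation, such that $Q$ is IQ-rewritable iff $Q\equiv Q^*$. Enumerating ABoxes would then place IQ-rewritability in $\Pi^0_1$, contradicting Theorem 11.

## 6 Conclusion

We have characterized IQ-rewritability for transitive roles, regular role inclusions and path queries, and shown that functional roles admit no effective characterization of the same form. We have not determined the exact complexity when the automata must first be computed from the role inclusions. It would also be interesting to treat nominals, and rewritings that avoid inverse roles while keeping the TBox.

# Appendix

## A Technical Preliminaries

Role inclusions are eliminated by the usual automata technique [Horrocks et al., 2006].

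**Lemma 12.** *From an $\mathcal{RI}^u$-TBox $\mathcal T$ one can compute in polynomial time an $\mathcal{ALCI}^u$-TBox $\mathcal T^\circ$ such that every model of $\mathcal T$ expands to a model of $\mathcal T^\circ$, and $\mathcal I\models\mathcal T^\circ$ implies $\mathcal I^+\models\mathcal T$. Hence $(\mathcal T,\Sigma,q)\equiv(\mathcal T^\circ,\Sigma,q^\circ)$.*

*Proof.* Normalize $\mathcal T$ so that quantifiers occur only in inclusions $A\sqsubseteq\exists r.B$ and $A\sqsubseteq\forall r.B$. For each inclusion of the second kind with $r\ne u$, take fresh names $X_p$ for the states of the NFA for $L_r$. Replace the inclusion with $A\sqsubseteq X_p$ for initial $p$, with $X_p\sqsubseteq\forall s.X_{p'}$ for $p\xrightarrow{s}p'$, and with $X_p\sqsubseteq B$ for final $p$. These can be satisfied iff all $L_r$-paths from $A$ end in $B$. Finally, drop the role inclusions. ∎

**Lemma 13.** *From $Q'$ in $(\mathcal{RI}^u,\mathrm{IQ})$ one can compute in exponential time a finite set of pointed $\Sigma$-ABoxes, its* templates, *such that $\mathcal A\not\models Q'(a)$ iff $(\mathcal A,a)$ maps to a template.*

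*Proof.* For $\mathcal{ALCI}^u$, see [Bienvenu et al., 2014] and Appendix B of [Feier et al., 2018]. In general, replace the IQ $C(x)$ with $\neg Z(x)$ for a fresh $Z$, add $Z\sqsubseteq\neg C$, and apply Lemma 12. ∎

Answers to OMQs from $(\mathcal{RI}^u,\mathrm{UC2RPQ})$ are preserved under homomorphisms $g:\mathcal A\to\mathcal B$. Indeed, a countermodel $\mathcal I$ for $\mathcal B$ yields one for $\mathcal A$ on $\mathsf{ind}(\mathcal A)\uplus\Delta^{\mathcal I}$ by pulling back all predicates along $g\cup\mathrm{id}$.

The *unraveling* of $\mathcal I$ at $d$ is the tree of all walks $d\,r_1d_1\cdots r_kd_k$ in $\mathcal I$. Such a walk is an $r_k$-successor of its parent and carries the concept names of its last element.

Let $n$ bound the number of atoms and of quantified variables in each disjunct of $q^\circ$. Let $\Phi$ be the set of formulas $\theta(x,y)=\exists z_1\cdots\exists z_n\,\gamma$, where $\gamma$ is a conjunction of atoms over $x,y,z_1,\dots,z_n$ that uses only states and concept names of $q^\circ$. Up to the order and repetition of atoms, $\Phi$ has exponential size.

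Given a structure $F$, an element $d$, and a partial map $\nu$ from the $z_i$ to $F$, read $y$ as $d$, each $z_i$ as $\nu(z_i)$, and $x$ as itself if $x\in F$. The *summary* of $(F,d,\nu)$ is the formula in $\Phi$ that consists of all true atoms whose variables have a value.

## B Proofs for Section 3

### B.1 Constructing the IQ

The construction combines the marker $P$ of Kikot and Zolin with the standard rolling up of tree-shaped queries. Take fresh concept names $P$, $M_\theta$ for $\theta\in\Phi$, and $O_\preceq$ for each total preorder on $S$. Let $\mathcal R$ consist of the following inclusions, where $r$ ranges over the roles of $q^\circ$ and their inverses.

- **(R1)** $\top\sqsubseteq\bigsqcup_\preceq O_\preceq$, and $O_\preceq\sqcap\exists r.O_{\preceq'}\sqsubseteq\bot$ if $(\preceq,\preceq')$ is not $r$-compatible.
- **(R2)** $P\sqcap O_\preceq\sqcap K\sqsubseteq M_\theta$, if $K$ is a conjunction of concept names of $q^\circ$ and $\theta$ holds in the one-element structure with the names in $K$ and the jumps of $\preceq$. The conjunct $P$ is omitted if $\theta$ does not mention $x$.
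- **(R3)** $M_\varphi\sqcap\exists r.M_\psi\sqsubseteq M_\theta$, if $\theta(x,y)$ holds in the structure $\varphi(x,y)\wedge r(y,y')\wedge\psi(x,y')$, with quantified variables renamed apart.
- **(R4)** The same as (R3), with $u$ in place of $r$.

We treat facts $u(d,e)$ as role facts that allow no steps. Let $C_{\mathcal R}$ be the conjunction of all $C\to D$ with $C\sqsubseteq D\in\mathcal R$. Let $E$ be the disjunction of all $M_\theta$ such that $q^\circ(x)$ holds in the structure $\theta$. Set
$$C_q=(P\sqcap\forall u.C_{\mathcal R})\to E.$$
This concept can be computed in exponential time.

**Lemma 14.** *Let $F$ be a finite connected $x$-acyclic structure over the roles of $q^\circ$ and $u$, not necessarily containing $x$, whose path facts are loops. Let $h:F\to\mathcal I$ preserve concept and role facts, with $h(x)\in P^{\mathcal I}$ if $x\in F$. Assume that for each $d\in F$:*

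- *$h(d)$ is in some $O_\preceq$ whose jumps include the path facts at $d$;*
- *$h(d)$ satisfies (R2), (R3), and, if $F$ has $u$-facts, (R4).*

*If $F\models\theta(x,d)$, where $\theta\in\Phi$ mentions $x$ only if $x\in F$, then $h(d)\in M_\theta^{\mathcal I}$.*

*Proof.* We use induction on the number of role facts. If there is none, $F$ has one element and (R2) applies.

Otherwise there is a fact $r(d,e)$. Let $F'$ be $F$ without it. We write $F'$ as a union of connected structures $F_1\ni d$ and $F_2\ni e$ that share at most $x$. Each keeps all concept and path facts of its elements.

- If $F'$ is disconnected, take its two components.
- If $F'$ is connected and $d=x$, let $F_1$ be $x$ without role facts, and let $F_2=F'$.
- If $F'$ is connected and $d\ne x$, then $x\in F$, since $r(d,e)$ lies on a cycle. Let $V$ be the component of $d$ in $F'-x$. By $x$-acyclicity, $e\notin V$. Restrict $F'$ to $V\cup\{x\}$ to obtain $F_1$, and to the complement of $V$ to obtain $F_2$.

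Let $\nu$ witness $F\models\theta(x,d)$. Let $\varphi$ and $\psi$ be the summaries of $(F_1,d,\nu_1)$ and $(F_2,e,\nu_2)$, where $\nu_j$ is the part of $\nu$ with values in $F_j$. By induction, $h(d)\in M_\varphi^{\mathcal I}$ and $h(e)\in M_\psi^{\mathcal I}$.

It remains to show that $\theta(x,y)$ holds in $\varphi(x,y)\wedge r(y,y')\wedge\psi(x,y')$. Send each $z_i$ to a variable that denotes $\nu(z_i)$. The concept atoms of $\theta$ are recorded in the summaries. Two variables that denote the same element are linked in both directions by all atoms $[p,p]$, via $x$ if they belong to different summaries.

For a path atom, cut a witnessing path at its visits to $x$ and its uses of $r(d,e)$. Each remaining piece lies in $F_1$ or in $F_2$, and its ends are denoted by variables. It is therefore recorded as an atom of $\varphi$ or $\psi$. Hence the path atom holds, and (R3) or (R4) applies. ∎

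*Proof of Lemma 8.* (1) Put $P^{\mathcal I}=\{a\}$ and $M_\theta^{\mathcal I}=\{d\mid\mathcal I\models\theta(a,d)\}$. Reachability partially orders the strongly connected components of the configuration graph of $\mathcal I$. Extend this to a linear order. Let $\preceq_d$ compare states $p$ by the component of $(d,p)$, and put $d$ into $O_{\preceq_d}$ only.

Then (R1) holds. Every jump is an atom that is already true in $\mathcal I$. Since a map that makes all facts of a structure true also preserves matches, (R2)–(R4) hold and $a\notin E^{\mathcal I}$.

(2) Here $a\in P^{\mathcal I}\setminus E^{\mathcal I}$ and $\mathcal I\models\mathcal R$. For each $d$, choose $\preceq_d$ with $d\in O_{\preceq_d}^{\mathcal I}$. This is an ordering by (R1). Suppose $h:F\to\mathcal I^\preceq$ is an acyclic match at $a$. Drop the facts over role names not used in $q^\circ$, and join $x$ to each other component by one $u$-fact. Let $\theta$ be the summary of $(F,x,\nu)$, where $\nu$ is a match of $q^\circ(x)$. Then $M_\theta$ is a disjunct of $E$, and Lemma 14 gives $a\in M_\theta^{\mathcal I}$, a contradiction. ∎

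### B.2 Sparse Incomparability for Paths

Let $G$ be a finite directed multigraph, possibly with loops. Suppose that each vertex $v$ has a total preorder $\preceq_v$ on $S$. Suppose also that each edge $e$ from $v_0$ to $v_1$ has a total preorder $\preceq_e$ on $\{0,1\}\times S$ whose restriction to $\{i\}\times S$ is $\preceq_{v_i}$.

A *graph over $G$* is a multigraph $H$ with a homomorphism $h:H\to G$, acting on vertices and edges. Homomorphisms between graphs over $G$ must commute with these maps. Let $\sim_H$ be the least equivalence relation on $V(H)\times S$ such that

- $(w,p)\sim_H(w,p')$ if $p\approx_{h(w)}p'$, and
- $(w_0,p)\sim_H(w_1,p')$ if $(0,p)\approx_{h(f)}(1,p')$ for an edge $f$ from $w_0$ to $w_1$.

**Lemma 15.** *For all $G$ and $c$ there is an $N$ such that for every $m$ there is a finite graph $H$ over $G$ with the following properties.*

1. *For every $c$-coloring $\chi$ of $V(H)$, there is a coloring $\chi'$ of $V(G)$ such that each vertex and each edge of $G$ has a preimage on whose vertices $\chi=\chi'\circ h$.*
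2. *There is a map $\mathsf{ht}:V(H)\times S\to\{1,\dots,N\}$ that induces $\preceq_{h(w)}$ at each vertex $w$ and $\preceq_{h(f)}$ at each edge $f$.*
3. *For every set $W$ of at most $m$ vertices, there is a homomorphism $g$ from the induced subgraph $H[W]$ to a forest $U$ over $G$ such that $(w,p)\sim_H(w',p')$ implies $(g(w),p)\sim_U(g(w'),p')$ for all $w,w'\in W$.*

In Point 3, the chain witnessing $\sim_H$ may leave $W$. We use two classical results.

**(NR)** [Nešetřil and Rödl, 1977; Abramson and Harrington, 1978] Let $\mathbf A,\mathbf B$ be finite linearly ordered structures over a finite relational signature, and let $c\ge1$. There is a finite linearly ordered $\mathbf C$ such that every $c$-coloring of the embeddings $\mathbf A\to\mathbf C$ is constant on the embeddings into some copy of $\mathbf B$.

**(HJ)** [Hales and Jewett, 1963] For every finite non-empty $\Lambda$ and every $c$, there is an $M$ such that every $c$-coloring of $\Lambda^M$ is constant on a line. A *line* is a word $\ell\in(\Lambda\cup\{\star\})^M$ that contains $\star$. Its members are the words $\ell(\lambda)$ obtained by substituting $\lambda\in\Lambda$ for $\star$.

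*Proof of Lemma 15.* Add a state $\infty$. Make it strictly greatest in each $\preceq_v$, and put $(0,\infty)\prec_e(1,\infty)$ strictly above everything else in each $\preceq_e$. This does not change $\sim$ on the old states, so it suffices to treat the enlarged $S$.

**Step 1: labels.** Let $U$ be the disjoint union of the universal covers of the components of $G$. It is a forest over $G$. Its group $\mathrm{Aut}$ of automorphisms over $G$ is transitive on the preimages of each vertex and of each edge.

Call the classes of $\sim_U$ *points*. At a vertex $w$ of $U$, each class of $\approx_{h(w)}$ determines a point. Let $t_w$ list these points in the order $\preceq_{h(w)}$. The last entry is the singleton $\{(w,\infty)\}$, so $t_w$ determines $w$. For an edge $f$, define $t_f$ in the same way from $\preceq_{h(f)}$.

A *face* of a tuple $t$ is its subtuple $t|J$ on a non-empty set $J$ of positions. For each edge $e$ of $G$, let $J_e^i$ be the set of positions of the classes that meet $\{i\}\times S$. The sets $J_e^0$ and $J_e^1$ cover all positions. If $f$ lies over $e$ and leads from $w_0$ to $w_1$, then $t_f|J_e^i=t_{w_i}$.

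A *label* is the $\mathrm{Aut}$-orbit of a face of some $t_w$ or $t_f$. There are finitely many labels, and the face $o|J$ of a label $o$ is a well-defined label. Write $o_v$ and $o_e$ for the orbits of $t_w$ and $t_f$, where $w$ lies over $v$ and $f$ over $e$. The labels $o_v$ are pairwise distinct. We use the labels as a relational signature. Let $\mathbf U$ be the structure on the points in which each label denotes itself.

For a label $o$, let $\Delta_o$ be the structure on the positions of $o$ that has the increasing enumeration of each non-empty $J$ in the relation $o|J$, and no other tuples. Every member of $o$ gives a homomorphism $\Delta_o\to\mathbf U$.

A *complex* is a finite structure $\mathbf K$ in which every $t\in o^{\mathbf K}$, viewed as a map on positions, is an embedding of $\Delta_o$. We call such a $t$ a *simplex*. Each $\Delta_o$ is a complex. In any complex, a simplex has a unique label, and the simplices inside its range are exactly its faces. A complex is

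- *rich* if, for every $c$-coloring $\chi$ of its simplices, there is a coloring $\chi'$ of the labels such that each label $o$ has a simplex $t$ with $\chi(t|J)=\chi'(o|J)$ for all $J$;
- *$k$-acyclic* if each induced substructure with at most $k$ elements has a homomorphism to $\mathbf U$.

**Step 2: a rich complex.** Let $\mathbf B$ be the disjoint union of all $\Delta_o$, with a linear order that extends their natural orders. Apply (NR) once for each label. This yields an ordered $\mathbf C$ such that, for every $c$-coloring of the embeddings of all $\Delta_o$, there is a copy of $\mathbf B$ in which the color depends only on $o$.

Define $\mathbf K_0$ on the domain of $\mathbf C$ by letting $o$ denote the order-preserving embeddings of $\Delta_o$ into $\mathbf C$. Then $\mathbf K_0$ is a rich complex. Identify its domain with $\{1,\dots,N\}$, so that all simplices are increasing. This fixes $N$, independently of $m$.

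**Step 3: removing small cycles.** This step is the iterated partite construction of [Hubička and Nešetřil, 2019], in the form that we need.

*Claim. For every rich $(k-1)$-acyclic complex $\mathbf D$, there is a rich $k$-acyclic complex with a homomorphism to $\mathbf D$.*

Let $t_1,\dots,t_j$ be the simplices of $\mathbf D$. We build $k$-acyclic complexes $\mathbf P_0,\dots,\mathbf P_j$, each with a homomorphism $\pi$ to $\mathbf D$. Let $\mathbf P_0$ be the disjoint union of one copy of $\Delta_o$ for each label $o$ and each $t\in o^{\mathbf D}$, projected onto $t$. It maps to $\mathbf U$.

Given $\mathbf P=\mathbf P_{i-1}$, let $Y$ be the range of $t_i$ and let $\mathbf Z=\mathbf P[\pi^{-1}(Y)]$. Let $\Lambda$ be the set of simplices of $\mathbf P$ over $t_i$. It is non-empty since $\mathbf P$ contains a copy of $\mathbf P_0$. Take $M$ from (HJ).

The *core* consists of the $M$-tuples over $\mathbf Z$ whose entries have the same $\pi$-value, with relations defined coordinatewise. It is a complex, and its simplices over $t_i$ correspond to the words in $\Lambda^M$. For a line $\ell$, define a map $\iota_\ell$ from $\mathbf Z$ to the core. At a coordinate where $\ell$ has $\star$, the entry of $\iota_\ell(z)$ is $z$. Where $\ell$ has $\lambda\in\Lambda$, it is the element of $\lambda$ over $\pi(z)$.

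A simplex of $\mathbf Z$ projects to a face of $t_i$, and the corresponding face of each $\lambda\in\Lambda$ has the same label. So $\iota_\ell$ is a homomorphism. Because of the $\star$-coordinates it is an embedding. It sends $\lambda$ to $\ell(\lambda)$.

Obtain $\mathbf P_i$ by gluing to the core, for each line $\ell$, a fresh copy of $\mathbf P$ along $\iota_\ell$. The core and the copies are induced substructures, and every related tuple lies in one of them. Hence $\mathbf P_i$ is a complex. By (HJ), every $c$-coloring of its simplices is constant on the simplices over $t_i$ in one of the copies.

To see that $\mathbf P_i$ is $k$-acyclic, let $X$ be a set of at most $k$ elements. If $X$ lies in the core, use $\pi$ and $\mathbf D[Y]\to\mathbf U$. If $X$ lies in one copy, use that $\mathbf P$ is $k$-acyclic.

Otherwise there is a copy $\mathbf P'$ such that $X$ contains both a non-core element of $\mathbf P'$ and an element outside $\mathbf P'$. Let $X_1=X\cap\mathbf P'$, and let $X_2$ be $X$ without the non-core elements of $\mathbf P'$. Both are proper subsets of $X$, every simplex within $X$ lies in one of them, and $X_1\cap X_2$ lies in the core. Since $\mathbf D$ is $(k-1)$-acyclic, there are homomorphisms
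$$g_1:\mathbf D[\pi(X_1)]\to\mathbf U,\qquad g_2:\mathbf D[\pi(X_2)]\to\mathbf U.$$
The set $\pi(X_1\cap X_2)\subseteq Y$ is empty or is the range of a face $t$ of $t_i$. In the latter case, $g_1(t)$ and $g_2(t)$ lie in the same orbit. After composing $g_2$ with an element of $\mathrm{Aut}$, we may assume that they are equal. Then $g_1\circ\pi$ on $X_1$ and $g_2\circ\pi$ on $X_2$ combine to a homomorphism $\mathbf P_i[X]\to\mathbf U$.

Finally, $\mathbf P_j$ is rich. Given a coloring, descend through copies of $\mathbf P_{j-1},\dots,\mathbf P_0$ to a copy of $\mathbf P_0$ in which the color of a simplex depends only on its projection. This colors the simplices of $\mathbf D$. Richness of $\mathbf D$ provides $\chi'$ and witnessing simplices, and these lift to the copy of $\mathbf P_0$. The claim is proved.

**Step 4: the graph $H$.** The complex $\mathbf K_0$ is trivially $0$-acyclic. Iterating the claim gives a rich $m|S|$-acyclic complex $\mathbf K$ with a homomorphism $\pi:\mathbf K\to\mathbf K_0$.

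The vertices of $H$ over $v$ are the pairs $(v,t)$ with $t\in o_v^{\mathbf K}$. For $e$ from $v_0$ to $v_1$, each $t\in o_e^{\mathbf K}$ gives an edge over $e$ from $(v_0,t|J_e^0)$ to $(v_1,t|J_e^1)$. For $w=(v,t)$, let $\mathsf{pt}(w,p)$ be the entry of $t$ that belongs to the $\approx_v$-class of $p$.

For Point 1, give $t\in o_v^{\mathbf K}$ the color $\chi(v,t)$, color the other simplices arbitrarily, and apply richness. Point 2 holds with $\mathsf{ht}=\pi\circ\mathsf{pt}$, because the simplices of $\mathbf K_0$ are increasing.

For Point 3, let $X=\mathsf{pt}(W\times S)$ and take a homomorphism $\kappa:\mathbf K[X]\to\mathbf U$. For $(v,t)\in W$, we have $\kappa(t)=t_w$ for a unique vertex $w$ of $U$, which lies over $v$. Put $g(v,t)=w$. The simplex $t$ of an edge of $H[W]$ over $e$ lies within $X$. So $\kappa(t)=t_f$ for an edge $f$ over $e$, and the ends of $f$ are the $g$-images of the given ends. Thus $g$ is a homomorphism.

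The map $\mathsf{pt}$ is constant on the classes of $\sim_H$, and $\kappa(\mathsf{pt}(w,p))$ is the $\sim_U$-class of $(g(w),p)$ for $w\in W$. This gives the required implication. ∎

*Proof of Lemma 9.* Fix a model $\mathcal I$ of $\mathcal T$ and $\mathcal A$, and an ordering of $\mathcal I$ without an acyclic match at $a$. Let $G$ have the vertices $\mathsf{ind}(\mathcal A)\setminus\{a\}$, with their preorders from the ordering, and one edge for each role assertion between them.

For an edge $e=r(b_0,b_1)$, consider the steps on $\{0,1\}\times S$ given by the fact $r(0,1)$ and by the jumps of $\preceq_{b_i}$ at $i$. Compatibility gives a total preorder that restricts to $\preceq_{b_0}$ and $\preceq_{b_1}$ and in which no step descends. A class that meets both sides consists of one $\approx_{b_0}$-class and one $\approx_{b_1}$-class. Unless there are steps between these two in both directions, split the class into two consecutive classes, ordered so that no step descends. Let $\preceq_e$ be the result. Then

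$(\dagger)$ any two $\approx_e$-equivalent configurations are reachable from each other by these steps.

For any graph $H$ over $G$, put $h(a)=a$ and define a set of assertions $\mathcal A_H$ on $V(H)\cup\{a\}$. Each edge of $H$ gives a role assertion with the role name of its image. In addition, $\mathcal A_H$ contains all concept assertions, and all role assertions involving $a$, whose $h$-image is in $\mathcal A$.

Extend $\mathcal A_H$ to an interpretation $\mathcal I_H$. Make each $w\in V(H)\cup\{a\}$ the root of a fresh copy of the unraveling of $\mathcal I$ at $h(w)$. Also add a disjoint unraveling at each element of $\mathcal I$. Then $h$ extends to a surjective homomorphism $\mathcal I_H\to\mathcal I$ that reflects concept names and along which all edges lift. Since $\mathcal I$ satisfies the role inclusions, the same is true of $h:\mathcal I_H^+\to\mathcal I$. So $h$ preserves and reflects all $\mathcal{ALCI}^u$-concepts, and $\mathcal I_H^+$ is a model of $\mathcal T$ and $\mathcal A_H$.

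Apply Lemma 15 to $G$ and $c$ to obtain $N$. Then take $H$ for
$$m=n+2n(|S|+1)(N+1),$$
and let $\mathcal A'=\mathcal A_H$.

For Point 2, a homomorphism $(\mathcal A',a)\to(\mathcal B,b)$ colors $V(H)$ with individuals of $\mathcal B$. Vertices that occur in no assertion are colored arbitrarily. The coloring $\chi'$ from Lemma 15, extended by $a\mapsto b$, is a homomorphism $\mathcal A\to\mathcal B$.

For Point 1, it suffices to show that $\mathcal I_H\not\models q^\circ(a)$. Suppose there is a match. For each of its at most $n$ path atoms, fix a witnessing path that repeats no configuration.

No step along an edge of $H$ decreases $\mathsf{ht}$. We can extend $\mathsf{ht}$, with rational values, down the tree at each $w\in V(H)$ so that the same holds there. For this, use compatibility at each tree edge, together with the fact that two maps $S\to\mathbb Q$ that induce the same preorder differ by an automorphism of $(\mathbb Q,<)$. In particular, a round trip from $(w,p)$ to $(w,p')$ inside this tree implies $\mathsf{ht}(w,p)\le\mathsf{ht}(w,p')$.

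On each fixed path, consider the subsequence of configurations at $V(H)\cup\{a\}$. Two consecutive members are joined by a single step along $\mathcal A_H$ or by a round trip in a tree. Call such a pair *flat* if both members are at $V(H)$ and have the same height. The members of a flat pair are $\sim_H$-equivalent.

The path visits $a$ at most $|S|$ times, and heights do not decrease between visits. So the number of non-flat pairs on the path is at most
$$2|S|+(|S|+1)(N-1)\le(|S|+1)(N+1).$$
Let $W$ consist of the vertices of $H$ that occur in a non-flat pair or whose tree contains the image of a variable. Then $|W|\le m$. Every maximal run of flat pairs begins and ends in $W$.

Take $g:H[W]\to U$ from Lemma 15. Let $F$ be $\mathcal I_U$ together with the jumps of $\preceq_{h(d)}$ at each element $d$. All cycles of role facts in $F$ pass through $a$, and $F$ maps homomorphically to $\mathcal I^\preceq$, fixing $a$.

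Extend $g$ so that it maps the tree at each $w\in W$ isomorphically to the tree at $g(w)$, and is the identity on the tree at $a$ and on the disjoint trees. Then $g$ preserves the concept atoms of the match and all parts of the fixed paths outside the flat runs. For a maximal flat run from $(w,p)$ to $(w',p')$, we have $(g(w),p)\sim_U(g(w'),p')$. By $(\dagger)$, $F$ has a path from the first of these configurations to the second.

Hence $F\models q^\circ(a)$. A finite substructure of $F$ witnesses this and gives an acyclic match at $a$ in $\mathcal I^\preceq$, a contradiction. ∎

### B.3 The Characterizations

*Proof of Theorem 6.* We start with Point 2. Let $c\ge1$ bound the size of the templates of $Q'$. If $\mathcal A\not\models Q_{\mathsf{ord}}(a)$, take $\mathcal A'$ from Lemma 9. Since $Q'\subseteq Q$, we have $\mathcal A'\not\models Q'(a)$. So $(\mathcal A',a)$ maps to a template, and then so does $(\mathcal A,a)$. Thus $\mathcal A\not\models Q'(a)$.

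The queries $q$ and $q^\circ$ agree on models of $\mathcal T$. Lemma 8 therefore gives $Q_{\mathsf{ord}}\subseteq(\mathcal T,\Sigma,C_q(x))\subseteq Q$. By Point 2, the first inclusion is an equivalence. ∎

*Proof of Theorem 7.* The implications $3\Rightarrow2\Rightarrow1$ and $5\Rightarrow4$ are now immediate.

"$1\Rightarrow3$". On ABoxes inconsistent with $\mathcal T$, both $Q$ and $Q_{\mathsf{ord}}$ return all individuals. A rewriting $Q'$ thus satisfies $Q'\subseteq Q$. Hence $Q'\subseteq Q_{\mathsf{ord}}\subseteq Q$, and the three agree on consistent ABoxes.

"$4\Rightarrow6$". It remains to show that $Q$ is union-closed. Let $\mathcal A\not\models Q(a)$ and $\mathcal B\not\models Q(b)$. Both ABoxes are consistent with $\mathcal T$, and hence so is $\mathcal A\uplus\mathcal B$. The rewriting has countermodels for both. Their disjoint union is a countermodel for $a$ on $\mathcal A\uplus\mathcal B$.

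"$6\Rightarrow5$". Let $(\mathcal B_i,b_i)$ be the templates of $(\mathcal T,\Sigma,C_q(x))$, and let $\mathcal B$ be their disjoint union. Since $Q\equiv Q_{\mathsf{ord}}$, we have $\mathcal B_i\not\models Q(b_i)$. As $Q$ is union-closed,
$$\mathcal B\not\models Q(b_i)\quad\text{for all } i.\tag{$*$}$$
We derive Point 5 from $(*)$ alone. By $(*)$, preservation under homomorphisms, and $Q_{\mathsf{ord}}\subseteq Q$, we have $\mathcal A\not\models Q(a)$ iff $(\mathcal A,a)\to(\mathcal B,b_i)$ for some $i$. Take fresh names $X_b$ for $b\in\mathsf{ind}(\mathcal B)$ and the TBox that consists of

- $\top\sqsubseteq\bigsqcup_bX_b$,
- $X_b\sqcap A\sqsubseteq\bot$ for $A\in\Sigma$ with $A(b)\notin\mathcal B$, and
- $X_b\sqcap\exists r.X_{b'}\sqsubseteq\bot$ for $r\in\Sigma$ with $r(b,b')\notin\mathcal B$.

With the IQ $\neg\bigsqcup_iX_{b_i}$, it has the same non-answers as $Q$. ∎

*Proof of Theorem 3.* The only cycles among the transitions of $q^\circ$ are self-loops. So $S$ has a linear order in which no transition descends. Assigning this order to all elements gives an ordering of any $\mathcal I$, and its jumps $[p,p]$ have no effect. It admits an acyclic match at $a$ iff $\mathcal I\models q_{\mathsf{acyc}}(a)$, and in that case every ordering admits one. Therefore
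$$Q_{\mathsf{ord}}\equiv(\mathcal T,\Sigma,q_{\mathsf{acyc}}(x)).$$
Theorem 7 now gives everything except "$3\Rightarrow2$" for connected $q$ without the universal role.

Let $C'_{\mathcal R}$ be $C_{\mathcal R}$ without (R4). Obtain $C$ from $C_q$ by replacing $\forall u.C_{\mathcal R}$ with the conjunction of all $\forall r_1\cdots\forall r_k.C'_{\mathcal R}$, where $0\le k\le n+1$ and the $r_i$ are roles over the names in $\mathcal T$ and $q$. Since $C$ implies $C_q$, we have $(\mathcal T,\Sigma,C(x))\subseteq Q$. By Point 3, it suffices to show that $q_{\mathsf{acyc}}(a)$ implies $C(a)$ in each model $\mathcal I$ of $\mathcal T$.

Take an $x$-acyclic CQ with a match of $q^\circ(x)$ and a homomorphism $h$ to $\mathcal I$ with $h(x)=a$. Keep only the matched elements and the witnessing paths. The result $F$ is connected because $q$ is.

In $\mathcal I$, the images of the matched elements have distance at most $n$ from $a$. A witnessing path of length at least two uses only subroles of some transitive $t$. The images of its inner elements are thus $t$-successors of the image of its start. So $h(F)$ lies within distance $n+1$ of $a$. If $a$ satisfies the premise of $C$, then all of $h(F)$ satisfies (R1)–(R3). Lemma 14, applied to the summary of the match, gives $a\in E^{\mathcal I}$. ∎

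## C Proofs for Section 4

**Lemma 16.** *For $Q$ from $(\mathcal{RI}^u,\mathrm{UC2RPQ})$, one can verify $\mathcal A\not\models Q(a)$ in nondeterministic time $|\mathcal A|^{\mathrm{poly}(|Q|)}\cdot2^{2^{\mathrm{poly}(|Q|)}}$.*

*Proof.* Work with $(\mathcal T^\circ,\Sigma,q^\circ)$ and treat $\forall$ as an abbreviation. The *type* of an element is the set of subconcepts of $\mathcal T^\circ$ and concept names of $\Sigma$ that it satisfies. Let $\Psi\subseteq\Phi$ consist of the formulas that do not mention $x$. Guess a type $\tau_b$ and a set $\Psi_b\subseteq\Psi$ for each individual $b$, and check the following.

1. If $A(b)\in\mathcal A$, then $A\in\tau_b$. If $r(b,b')\in\mathcal A$ for a role $r$, $C\in\tau_{b'}$, and $\exists r.C$ is a subconcept, then $\exists r.C\in\tau_b$. All $\tau_b$ contain the same concepts $\exists u.C$.
2. For each $b$, some model $\mathcal I_b$ of $\mathcal T^\circ$ has an element of type $\tau_b$ that satisfies no formula in $\Psi\setminus\Psi_b$.
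3. $q^\circ(a)$ fails in the structure $\mathcal A^*$ obtained from $\mathcal A$ by attaching, at each $b$, a fresh copy of each $\psi(y)\in\Psi_b$ with $y=b$.

A countermodel yields a successful guess: take the types and formulas true at the individuals.

Conversely, given a successful guess, take the disjoint union of the $\mathcal I_b$, name the chosen elements $b$, and add the role assertions of $\mathcal A$. By Check 1, all types are retained, so this is a model of $\mathcal T^\circ$ and $\mathcal A$. Suppose it has a match of $q^\circ(a)$. For each $b$, the summary at $b$ of the part of the match in $\mathcal I_b$ belongs to $\Psi_b$. Cutting the witnessing paths at the individuals gives a match in $\mathcal A^*$, contrary to Check 3.

Check 2 holds iff some model of $\mathcal T^\circ\cup\mathcal R$ has an element of type $\tau_b$ that is outside $M_\psi$ for all $\psi\in\Psi\setminus\Psi_b$. For "only if", interpret the fresh names as in the proof of Lemma 8(1). For "if", take the disjoint union of the unravelings at all elements. Any match of $\psi$ at the root in question lies in a finite forest. After connecting this forest by $u$-facts, Lemma 14 forces $M_\psi$.

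Thus Check 2 is an $\mathcal{ALCI}^u$ satisfiability test of exponential size, which takes doubly exponential time. Check 3 takes time $(|\mathcal A|\cdot2^{\mathrm{poly}(|Q|)})^{O(n)}$. ∎

*Proof of Theorem 10.* Compute the templates $(\mathcal B_i,b_i)$ of $(\mathcal T,\Sigma,C_q(x))$ in doubly exponential time.

With the universal role, $Q$ is IQ-rewritable iff $Q\subseteq Q_{\mathsf{ord}}$. By preservation under homomorphisms, this holds iff $\mathcal B_i\not\models Q(b_i)$ for all $i$. Without the universal role, the proof of Theorem 7 shows that $Q$ is IQ-rewritable iff $(*)$ holds. In both cases, Lemma 16 gives a 2NExpTime procedure.

For the lower bound, we use that containment $Q_1\subseteq Q_2$ is 2NExpTime-hard for Boolean OMQs $Q_1=(\mathcal T,\Sigma,\exists y\,B(y))$ and $Q_2=(\mathcal T,\Sigma,q_2)$, with $\mathcal T$ in $\mathcal{ALCI}$ and $q_2$ a CQ. This is due to Bourhis and Lutz [2016]. For the form with a common TBox, see the proof of Theorem 10 in [Feier et al., 2018].

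Take fresh $M,r,s$. Obtain $\mathcal T'$ from $\mathcal T$ by adding $B\sqsubseteq M$ and $\exists t.M\sqsubseteq M$ for all roles $t$ over the names in $\mathcal T$ and $\Sigma$. Let $\Sigma'=\Sigma\cup\{r,s\}$ and $Q=(\mathcal T',\Sigma',q(x))$, where
$$q(x)=(M(x)\wedge q_2)\ \vee\ \exists y\,(M(x)\wedge s(x,y)\wedge r(y,y)).$$

If an ABox entails $M(a)$, then its $\Sigma$-part satisfies $Q_1$. So $Q_1\subseteq Q_2$ implies $Q\equiv(\mathcal T',\Sigma',M(x))$.

Now let $\mathcal A\models Q_1$ and $\mathcal A\not\models Q_2$. Then $\mathcal T'$ and $\mathcal A$ entail $M(a)$ for some $a$, which is fresh if $\mathcal A$ is empty. Otherwise each component of $\mathcal A$ would have a connected model with $B$ empty, and their disjoint union would refute $Q_1$. Add $s(a,b)$ and $r(b,b)$ with $b$ fresh. Then $a$ is an answer to $Q$.

Take a model of $\mathcal T'$ and $\mathcal A$ that refutes $q_2$, and add a disjoint copy of it to host $b$. Let $s$ and $r$ consist of the two new assertions. This model refutes $q_{\mathsf{acyc}}(a)$, since $q_2$ still fails and the only $r$-loop is at $b\neq a$. Hence $Q\not\equiv Q_{\mathsf{ord}}$, and $Q$ has no rewriting even in $(\mathcal{RI}^u,\mathrm{IQ})$. ∎

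## D Proofs for Section 5

*Proof of Theorem 11.* Consistency and UCQ entailment are decidable in $\mathcal{ALCIF}$ [Glimm et al., 2008]. So the statement that some $Q'$ agrees with $Q$ on all consistent ABoxes is in $\Sigma^0_2$.

For hardness, a *tiling system* consists of finitely many tiles, horizontal and vertical matching relations, an origin tile $\tau_0$, and sets of *top* and *right* tiles. A finite rectangle is *properly tiled* if the matching relations are respected, exactly the cells of the top row have top tiles, and exactly the cells of the right column have right tiles. It is a *solution* if its lower left cell has the tile $\tau_0$.

It is $\Sigma^0_2$-hard to decide whether a Turing machine halts on only finitely many inputs. Use the usual encoding of runs by tilings, with an arbitrary initial configuration in the bottom row. Require that the rectangle ends at the halting step and at the last tape cell that holds input or is visited. Solutions then correspond to halting inputs. So it is $\Sigma^0_2$-hard to decide whether a tiling system has finitely many solutions.

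Given a tiling system, let $\Sigma$ consist of the tiles and role names $h,v,r$. Consider the following Datalog rules, in which adjacent tiles are required to match:

- $G(y)\leftarrow\tau(y)$, for $\tau$ top and right.
- $G(y)\leftarrow\tau(y),h(y,y_1),\tau_1(y_1),G(y_1)$, for $\tau,\tau_1$ top and $\tau$ not right.
- $G(y)\leftarrow\tau(y),v(y,y_2),\tau_2(y_2),G(y_2)$, for $\tau,\tau_2$ right and $\tau$ not top.
- $G(y)\leftarrow\tau(y),h(y,y_1),v(y,y_2),v(y_1,z),h(y_2,z),\tau_1(y_1),\tau_2(y_2),G(y_1),G(y_2)$, for $\tau,\tau_1$ not top and $\tau,\tau_2$ not right.
- $L(y)\leftarrow r(y,y)$.
- $L(y)\leftarrow\tau(y),h(y,z),L(z)$, for $\tau$ not right.
- $L(y)\leftarrow\tau(y),v(y,z),L(z)$, for $\tau$ not top.

Let $\mathcal T$ say that $h$ and $v$ are functional and that the tiles are pairwise disjoint. Let it also contain $\top\sqsubseteq Z$, $\top\sqsubseteq G\sqcup\overline G$ and $\top\sqsubseteq L\sqcup\overline L$. The UCQ $q(x)$ has the disjunct $\tau_0(x)\wedge G(x)\wedge L(x)$. For each rule $X(y)\leftarrow\beta$, it also has the disjunct $Z(x)\wedge\beta\wedge\overline X(y)$, with all variables except $x$ quantified. On consistent ABoxes, $Q=(\mathcal T,\Sigma,q(x))$ returns the $\tau_0$-individuals at which $G$ and $L$ are derivable.

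In a consistent ABox, each individual is the lower left corner of at most one homomorphic image of a properly tiled rectangle, by functionality and disjointness. By induction, $G$ is derivable exactly at such corners. For the fourth rule, note that the rectangles at $y_1$ and $y_2$ fit together because both contain the unique rectangle at $z$. Hence $a$ is an answer iff some solution maps into the ABox with its origin at $a$ and some cell at an individual with an $r$-loop.

*Finitely many solutions.* On consistent ABoxes, $Q$ is then a finite union of CQs $q'$, each describing a solution with an $r$-loop at one cell. For each $q'$ and each of its cells $d=(i,j)$, take a fresh name $P_d$ and put $w_d=h^iv^j$. Let $D_d$ be the conjunction of the tile at $d$ and all $\exists s.P_{d'}$ such that $s(d,d')$ is an atom of $q'$ with $s\in\{h,v,r\}$. Marking functional paths as in [Feier et al., 2018], set
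$$C_{q'}=\Big(\mathop{\sqcap}_d\forall w_d.P_d\Big)\to\Big(\mathop{\sqcap}_d\exists w_d.D_d\Big),$$
where quantification over a word abbreviates nested quantification.

If $q'(a)$ holds in the ABox, functionality makes $C_{q'}(a)$ true in all models. Otherwise, $C_{q'}(a)$ fails in the ABox itself when each $P_d$ contains exactly the end of the $w_d$-path from $a$, if that path exists. Distinct CQs use distinct fresh names. So $(\mathcal T,\Sigma,(\bigsqcup_{q'}C_{q'})(x))$ is a rewriting in $(\mathcal{ALCF},\mathrm{IQ})$.

*Infinitely many solutions.* Suppose that $(\mathcal T',\Sigma,C(x))$ is a rewriting in $(\mathcal{ALCIF},\mathrm{IQ})$, and let $k$ be the number of subconcepts of $\mathcal T'$ and $C$. Let $\mathcal A$ describe a solution with origin $a$ and more than $2^k+2$ cells, and add $r(d,d')$ for all distinct cells. Then $\mathcal A$ is consistent with $\mathcal T$ and $\mathcal A\not\models Q(a)$. So some model $\mathcal J$ of $\mathcal T'$ and $\mathcal A$ has $a\notin C^{\mathcal J}$. In particular, $\mathcal T'$ declares neither $r$ nor $r^-$ functional.

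Two distinct cells $d,d'$ satisfy the same subconcepts in $\mathcal J$. Since $d'$ is both an $r$-successor and an $r$-predecessor of $d$, adding $(d,d)$ to $r^{\mathcal J}$ changes the extension of no subconcept. Thus $a$ is not an answer to the rewriting on $\mathcal A\cup\{r(d,d)\}$. But this ABox is consistent with $\mathcal T$, and $a$ is an answer to $Q$ on it, a contradiction. ∎
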